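\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Two-stage Distributed Algorithms with General Norms:\\
Sharp Overall Convergence Rates for Almost All Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The column partition based algorithms of Shen, Hu and Hathibelagal Kammara solve LASSO-like and basis pursuit denoising (BPDN)-like problems in two stages. Their overall convergence theorem covers every norm, but gives a rate only for the $\ell_1$-norm. This paper determines the rate of the same algorithms for general norms and almost all data. A first-stage error $O(k^{-q})$ contributes $O(k^{-q})$ to the final error for every semialgebraic or, more generally, definable norm, including the group LASSO and nuclear norms. For an arbitrary norm and a polyhedral cone constraint it contributes $O(k^{-q}\log^\gamma k)$ for every $\gamma>1$. Examples on sets of data of positive measure show that no $\gamma<1$ is possible, and that for arbitrary norms and arbitrary polyhedra the exponent in the elementary bound $O(k^{-q/2})$ is optimal. For cone constraints we also bound the distance to the unregularized solution without assuming exact regularization.
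\end{abstract}

\section{Motivation and Introduction}

Many sparse recovery problems have too many variables for one computing device, and the columns of the measurement matrix are then divided among the agents of a network. A typical instance is
$\min_{x\in\C}\frac12\|Ax-b\|_2^2+\|Ex\|_\star$,
where $A\in\R^{m\times N}$, $\C$ is a polyhedron, and $\|\cdot\|_\star$ is a norm. Shen, Hu and Hathibelagal Kammara \cite{SHK} solve it, and its BPDN counterpart, in two stages. The first stage solves a dual problem, which determines the fitted vector $\bar c=Ax_0$ of a solution $x_0$. The second minimizes $\|Ex\|_\star+\frac\alpha2\|x\|_2^2$ over $x\in\C$ subject to $Ax=\bar c$. In practice it receives only an approximation of $\bar c$.

The main theorem of that paper \cite[Theorem 6.4]{SHK} states that the combined scheme converges for every norm. For the $\ell_1$-norm, it states that stage rates $O(k^{-q})$ and $O(s^{-r})$ give the overall rate $O(k^{-q})+O(s^{-r})$. The proof of the rate uses polyhedrality and does not apply to the group LASSO, one of the models for which the scheme was designed. We obtain the following bounds (Theorem~\ref{thm:main}).
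\begin{center}
\begin{tabular}{llll}
\hline
Norm & Set $\C$ & Data $(A,b)$ & First-stage term\\ \hline
$\ell_1$, from \cite{SHK} & polyhedron & all & $k^{-q}$\\
tame (e.g., semialgebraic) & polyhedron & almost all & $k^{-q}$\\
arbitrary & polyhedral cone & almost all & $k^{-q}\log^\gamma k$, any $\gamma>1$\\
arbitrary & polyhedron & all & $k^{-q/2}$\\ \hline
\end{tabular}
\end{center}
The last bound is a standard Bregman distance estimate, as in \cite{BO}. The new results are the two middle bounds and the optimality, even for almost all data, of the exponents in the last two. Cones include $\R^N$ and $\R^N_+$.

Other algorithms for column partitioned problems are analyzed in \cite{AYS,ABR,CHW}. The work closest to ours concerns sensitivity. Linear stability holds at sharp minimizers \cite{FNT}. Nghia, Pham and Vo \cite{NPV} and Nghia, Pham, Vo and Vu \cite{NPVV} characterize it for a given instance by a tangent cone condition, and show that it can fail for group norms. Stability of the penalized least squares problem itself is treated in \cite{CHNS,VDFPD}, and generic stability of semialgebraic problems under free perturbations of the cost and right-hand side in \cite{DIL}. Here the cost is fixed and the right-hand side is \emph{not generic}, even when $(A,b)$ is. Stability at almost every right-hand side follows quickly from Alexandrov's theorem, but the first stage maps sets of $b$ of positive measure into null sets, such as the span of a few columns of $A$. Example~\ref{ex:log} shows that linear stability can fail there with positive probability.

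Our analysis uses three techniques. We parametrize the data by the graph of a subdifferential through Minty's map, as in the genericity arguments of \cite{DL}. When regularization changes the solution, a monotonicity property under rank-one changes of $A$ controls the value function. When it does not, we use Verdier stratifications \cite{BHS,DDJ} for tame norms. For arbitrary norms we instead prove that most sections of a convex function are nearly symmetric, by adapting the cap covering method of Ewald, Larman and Rogers \cite{ELR}.

Section~\ref{s:form} formulates the problems and Section~\ref{s:param} parametrizes the data. Sections~\ref{s:inexact} and~\ref{s:exact} contain the sensitivity analysis. Overall convergence is proved in Section~\ref{s:overall}, its optimality is shown in Section~\ref{s:examples}, and Section~\ref{s:concl} concludes.

\emph{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\Pi_U$ for the orthogonal projection onto $U$, $e_i$ for coordinate vectors, $R(A^T)$ for the row space of $A$, and $\ri$ for relative interior. ``Null'' and ``almost every'' (a.e.) refer to Lebesgue measure. Constants in $O(\cdot)$ may depend on the data.

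\section{Problem Formulation and Solution Properties}\label{s:form}

Fix $1\le m\le N$, a norm $\|\cdot\|_\star$, a matrix $E$, a nonempty polyhedron $\C\subseteq\R^N$, and $\sigma>0$. Let $f(x):=\|Ex\|_\star$ on $\C$ and $f:=+\infty$ elsewhere, and let $g_\alpha:=f+\frac\alpha2\|\cdot\|^2$.

\medskip\noindent$\bullet$ \textbf{LASSO-like problem.} Minimize $\frac12\|Ax-b\|^2+f(x)$. Put $\kappa(y):=y$.

\medskip\noindent$\bullet$ \textbf{BPDN-like problem.} Minimize $f(x)$ subject to $\|Ax-b\|\le\sigma$. Put $\kappa(y):=\sigma y/\|y\|$. As in \cite{SHK}, we consider only instances with $0\in\C$, $\|b\|>\sigma$, a positive optimal value, and $\|Ax-b\|<\sigma$ for some $x\in\ri\C$.

\medskip
Both problems have primal and dual solutions. Let $y_*\in\R^m$ be the dual vector approximated in the first stage; it is nonzero for BPDN. The saddle point conditions \cite[Lemmas 4.2, 4.3 and their proofs]{SHK} give, for every primal solution $x_0$,
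\begin{equation}\label{kkt}
Ax_0=\bar c:=b+\kappa(y_*),\qquad v_0:=-A^Ty_*\in\partial f(x_0).
\end{equation}

\noindent$\bullet$ \textbf{Second-stage problem.} For $\alpha>0$, let $V_\alpha(c):=\inf\{g_\alpha(x):Ax=c\}$. For $c\in A\C$, let $x_\alpha(c)$ be the unique minimizer. Write $\eps:=\|c-\bar c\|$ and $\omega_\gamma(\eps):=\eps\log^\gamma(1/\eps)$, with $\omega_\gamma(0):=0$. We call $x_\alpha$ \emph{calm} at $\bar c$ if $\|x_\alpha(c)-x_\alpha(\bar c)\|=O(\eps)$ as $c\to\bar c$ in $A\C$, and \emph{log-calm} if this difference is $O(\omega_\gamma(\eps))$ for every $\gamma>1$.

\medskip
The norm is \emph{tame} if it is definable in an o-minimal structure on the real field \cite{vdDM}. All semialgebraic norms and all $\ell_t$-norms are tame. Objects described by first-order formulas from definable ones are definable. Definable maps on open sets are $C^2$ off a closed null set, and definable null subsets of $\R$ are finite.

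We use Hoffman's bound \cite{Hof} in the following form. For each $A$ there is $H$ such that, given $x\in\C$ and $c\in A\C$, some $x'\in\C$ satisfies $Ax'=c$ and $\|x'-x\|\le H\|Ax-c\|$. Call $e\in\R^m$ a \emph{smooth direction} at $\bar c$ if $V_\alpha(\bar c+te)+V_\alpha(\bar c-te)-2V_\alpha(\bar c)=O(t^2)$ as $t\to0$.

\begin{lemma}\label{lem:basic}
Fix $A$, $\alpha>0$ and $\bar c\in A\C$. The following hold:
\begin{itemize}
\item[(i)] On bounded subsets of $A\C$, $V_\alpha$ is Lipschitz and there are bounded multipliers $y(c)$ with $A^Ty(c)\in\partial g_\alpha(x_\alpha(c))$.
\item[(ii)] $\|x_\alpha(c)-x_\alpha(\bar c)\|=O(\eps^{1/2})$.
\item[(iii)] If the smooth directions at $\bar c$ span $\R^m$, then $x_\alpha$ is calm at $\bar c$.
\end{itemize}
\end{lemma}

\begin{proof}
By Hoffman's bound, $V_\alpha$ and hence $x_\alpha$ are bounded on bounded subsets of $A\C$. A second application shows that $V_\alpha$ is Lipschitz on such a set, say with constant $L$. After enlarging the set, $c$ is a local and thus global minimizer of the convex function $V_\alpha+L\|\cdot-c\|$. So there is $y(c)\in\partial V_\alpha(c)$ with $\|y(c)\|\le L$. Since $g_\alpha(x)\ge V_\alpha(Ax)$, we get (i). Strong convexity gives
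\[
\tfrac\alpha2\|x_\alpha(c)-x_\alpha(\bar c)\|^2\le V_\alpha(c)-V_\alpha(\bar c)-\ip{y(\bar c)}{c-\bar c}.
\]
The right side is $O(\eps)$, proving (ii). It is nonnegative, so it is $O(\eps^2)$ along both signs of every smooth direction. If these directions span $\R^m$, it is $O(\eps^2)$ by convexity, proving (iii).
\end{proof}

The sets to which we apply Fubini's theorem are measurable. Indeed, $x_\alpha(c)$ and $V_\alpha(c)$ are Borel in $(A,c,\alpha)$, being limits as $n\to\infty$ of the minimizers and minima of $g_\alpha+n\|A\cdot-c\|^2$. The properties defined above can be tested at rational $t$, or at $c=Ax$ with $x$ in a countable dense subset of $\C$.

\section{Parametrization of the Data}\label{s:param}

Let $\phi:=g_1^*$ be the conjugate of $g_1$. Then $P:=\nabla\phi$ is the proximal map of $f$. It is $1$-Lipschitz, and its derivative $Q$, where it exists, is symmetric with $0\preceq Q\preceq I$. The pairs with $v_0\in\partial f(x_0)$ are exactly
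\[
x_0=P(p),\qquad v_0=p-P(p),\qquad p\in\R^N.
\]
For such a pair define
\[
U:=(\partial f(x_0)-v_0)^\perp,\quad D_0(h):=f(x_0+h)-f(x_0)-\ip{v_0}{h},\quad D(h):=D_0(h)+\tfrac12\|h\|^2.
\]
If $v_0\in\ri\partial f(x_0)$, then $\partial f(x_0)-v_0$ contains a ball of $U^\perp$ of some radius $\rho>0$, so
\begin{equation}\label{sharp}
D_0(h)\ge\rho\dist(h,U)\quad\text{for all }h.
\end{equation}
If $\C$ is a cone, then $f$ is positively homogeneous. In that case $\ip v{x_0}=f(x_0)$ for all $v\in\partial f(x_0)$, and hence $x_0\in U$.

Suppose $y_*\ne0$. We say that $(p,B)$ \emph{represents} $(A,b)$ if $p=x_0+v_0$ for a pair in \eqref{kkt}, and $B\in\R^{(m-1)\times N}$ is obtained from $A$ by deleting a row $i$ with $(y_*)_i\ne0$. The matrix
\begin{equation}\label{normal}
\widetilde A:=\begin{bmatrix}v_0^T\\B\end{bmatrix}
\end{equation}
differs from $A$ by an invertible left factor. Replacing $(A,\bar c)$ by $(\widetilde A,\widetilde Ax_0)$ therefore changes only the constants in our estimates. Call $(p,B)$ \emph{regular} if:
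\begin{itemize}
\item[(R1)] $v_0\neq0$ and $v_0\in\ri\partial f(x_0)$;
\item[(R2)] $P$ is differentiable at $p$, and $\ker\widetilde A\cap\ker(I-Q)=\{0\}$;
\item[(R3)] when $\C$ is a cone and $f(x_0)=0$, $\ker\widetilde A\cap U=\{0\}$.
\end{itemize}

\begin{lemma}\label{lem:param}
The following hold for both problems:
\begin{itemize}
\item[(i)] A null set of pairs $(p,B)$ represents a null set of data $(A,b)$. The same is true for triples $(p,B,\alpha)$ and $(A,b,\alpha)$.
\item[(ii)] For a.e.\ $(A,b)$, every representing pair is regular.
\end{itemize}
\end{lemma}

\begin{proof}
By symmetry assume that the first row is deleted. For $y=(y_1,y')$ with $y_1\ne0$, let $A$ have first row $-(v_0+B^Ty')^T/y_1$ and remaining rows $B$, and let $b:=Ax_0-\kappa(y)$. The map $\Psi:(p,B,y)\mapsto(A,b)$ is locally Lipschitz from an open subset of $\R^{mN+m}$ to $\R^{mN+m}$. It therefore preserves null sets, which gives (i).

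For a convex function, the union of the relative boundaries of its subdifferentials is null \cite[Theorem 3.3]{DL}. Applied to $g_1$, this gives $v_0\in\ri\partial f(x_0)$ for a.e.\ $p$. Also, $v_0=0$ forces $A$ to be rank deficient. This proves (R1).

The map $P$ is differentiable a.e. If $d\ne0$, $Ad=0$ and $Qd=d$, then the derivative of $\Psi$ annihilates $(d,0,0)$. By the area formula \cite{EG}, the critical values of $\Psi$ form a null set. This proves (R2).

If $f(x_0)=0$, then $\partial f(x_0)$ is the sum of the image of the dual unit ball under $E^T$ and the normal cone $N_\C(x_0)$. It contains $0$. Hence
\begin{equation}\label{zero}
U=\ker E\cap N_\C(x_0)^\perp\ \text{ is one of finitely many subspaces, and }\ y_*\perp AU.
\end{equation}
On each of these subspaces a.e.\ $A$ is injective or surjective. Since $y_*\ne0$, it is injective on $U$.
\end{proof}

From now on, whenever we work with $(p,B)$, the letter $A$ denotes the matrix \eqref{normal}.

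\begin{lemma}\label{lem:verdier}
Let the norm be tame. For a.e.\ $p$ there is a $C^2$ manifold $M\subseteq\C$ through $x_0$, with tangent space $T_M(x_0)=U$, such that $f|_M$ is $C^2$ and
\begin{equation}\label{verdier}
\|\Pi_{T_M(x')}v-\nabla_Mf(x')\|\le L(1+\|v\|)\|x-x'\|
\end{equation}
for some $L$, all $x'\in M$ and $x\in\C$ near $x_0$, and all $v\in\partial f(x)$.
\end{lemma}

\begin{proof}
Since $f$ is definable and Lipschitz on its domain, $\C$ can be partitioned into finitely many $C^2$ manifolds $M$ such that $f|_M$ is $C^2$ and \eqref{verdier} holds near each point of $M$. This is the strong (a)-regularity theorem of \cite[Section 3.6]{DDJ}; see also \cite[Theorem 1]{BHS}. For $x\in M$, the set $\partial f(x)$ lies in the affine space $\nabla_Mf(x)+T_M(x)^\perp$. These spaces form an $N$-dimensional $C^1$ bundle over $M$. In each fiber the boundary of the convex set $\partial f(x)$ is null. The union of these boundaries is therefore null in the bundle, and so is its image under $(x,v)\mapsto x+v$. For $p$ outside these images, $v_0$ is interior to $\partial f(x_0)$ in its fiber, and $U=T_M(x_0)$.
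\end{proof}

\section{Sensitivity When Regularization Changes the Solution}\label{s:inexact}

This section treats the case $x_\alpha(\bar c)\ne x_0$. Rotating the constraint about $x_0$ then displaces it near $x_\alpha(\bar c)$, so genericity of $A$ can replace genericity of $\bar c$.

\begin{lemma}\label{lem:row}
Fix $x_0\in\C$, $\alpha>0$, and all rows of $A$ except the $i$th. For a.e.\ choice of the $i$th row, either $x_\alpha(Ax_0)=x_0$ or $e_i$ is a smooth direction at $Ax_0$.
\end{lemma}

\begin{proof}
Let $u\in\R^N$ be a coordinate vector or its negative, and put $A(s):=A+se_iu^T$. Let $x_0+z(s)$ and $y(s)$ be the minimizer and a multiplier for the constraint $A(s)x=A(s)x_0$. The function $z$ is bounded because $g_\alpha(x_0+z(s))\le g_\alpha(x_0)$. Put $\zeta(s):=\ip u{z(s)}$ and $T:=\{s:\zeta(s)>0\}$. By Fubini's theorem it suffices to show that $e_i$ is smooth for a.e.\ $s\in T$.

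Let $\mu(s):=y_i(s)/\zeta(s)$ on $T$. Since $A(s)z(s')=(s-s')\zeta(s')e_i$, strong monotonicity of $\partial g_\alpha$ gives
\[
\alpha\|z(s)-z(s')\|^2\le(s'-s)\zeta(s)\zeta(s')\big(\mu(s)-\mu(s')\big),\qquad s,s'\in T.
\]
Thus $\mu$ is nonincreasing. By Lebesgue's theorems, a.e.\ $s\in T$ is a density point of $T$ at which $\mu(s')-\mu(s)=O(|s'-s|)$ as $s'\to s$ in $T$. Fix such an $s$. The last display shows that $\zeta(s')\to\zeta(s)$. Put $t:=(s-s')\zeta(s')$, and let $V_\alpha$ and $\bar c$ refer to $A(s)$. Then
\begin{align*}
V_\alpha(\bar c+te_i)\le g_\alpha(x_0+z(s'))
&\le V_\alpha(\bar c)+\ip{A(s')^Ty(s')}{z(s')-z(s)}\\
&=V_\alpha(\bar c)+\mu(s')\zeta(s)t=V_\alpha(\bar c)+y_i(s)t+O(t^2).
\end{align*}
By density, for each small $t'\ne0$ there is such a $t$ with $1\le t/t'\le2$. Convexity extends the bound to $t'$. Adding the bounds for $\pm t'$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:inexact}
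Suppose that $\C$ is a cone or that the norm is tame. For a.e.\ $(A,b,\alpha)$, if $y_*\ne0$ and $x_\alpha(\bar c)\ne x_0$, then $x_\alpha$ is calm at $\bar c$.
\end{proposition}

\begin{proof}
\textbf{Case (a):} $\C$ is a cone and $f(x_0)>0$. We work with $(p,B,\alpha)$ and use Lemma~\ref{lem:param}. By Lemma~\ref{lem:row}, $e_2,\dots,e_m$ are smooth outside a null set. Homogeneity gives $V_\alpha(t\bar c)=\alpha^{-1}V_1(\alpha t\bar c)$. The convex function $t\mapsto V_1(t\bar c)$ has a second-order expansion at a.e.\ $t>0$, so $\bar c$ is itself a smooth direction for a.e.\ $\alpha$. Its first coordinate is $f(x_0)>0$. Hence Lemma~\ref{lem:basic}(iii) applies.

\textbf{Case (b):} $\C$ is a cone and $f(x_0)=0$. Here we use the original matrix $A$. Fix one of the subspaces $U$ in \eqref{zero}. Apply Lemma~\ref{lem:row} to all $m$ rows, and then Fubini's theorem. For a.e.\ $(A,\alpha)$, the set $Z$ of $x\in U\cap\C$ such that $x_\alpha(Ax)\ne x$ and calmness fails at $Ax$ is null in $U$. By (R3) we may assume that $A$ is injective on $U$. By \eqref{kkt} and \eqref{zero}, the exceptional vectors $b$ lie in the null set $AZ+(AU)^\perp$.

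\textbf{Case (c):} the norm is tame. The quantities $x_0$, $\hat x:=x_\alpha(\bar c)$ and $g_\alpha(\hat x)$ are definable functions of $(p,B,\alpha)$, so they are $C^2$ off a closed null set. Consider a point off this set with $(p,B)$ regular and $d:=\hat x-x_0\ne0$. Differentiating $Ad=0$ in a direction $(\dot p,\dot B)$ gives
\[
A\dot{\hat x}=AQ\dot p-\begin{pmatrix}\ip{(I-Q)\dot p}{d}\\ \dot Bd\end{pmatrix}.
\]
We claim that these vectors fill $\R^m$. Varying $\dot B$ produces $e_2,\dots,e_m$. So if the claim fails, the first coordinate vanishes for every $\dot p$, that is, $Qv_0=(I-Q)d$. With $w:=v_0+d$, this means $Qw=d$ and $(I-Q)w=v_0$. Hence $\ip w{(I-Q)Qw}=\ip{v_0}d=0$. As $(I-Q)Q\succeq0$, we get $(I-Q)d=0$, contradicting (R2).

Now freeze $A$ at the given point. By the claim, $(p,B)\mapsto A\hat x(p,B)$ has a local $C^2$ right inverse. Composing it with $g_\alpha(\hat x)$ gives a $C^2$ upper bound for $V_\alpha$ that is exact at $\bar c$. Thus all directions are smooth.
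\end{proof}

\section{Sensitivity under Exact Regularization}\label{s:exact}

When $x_\alpha(\bar c)=x_0$, the smooth directions need not span $\R^m$. We will show that a feasible point too far from $x_0$ can be replaced by a much cheaper one. Two estimates that are uniform over all scales are needed.

\subsection{Two Uniform Estimates}

Let $\Delta_p(u):=\phi(u)-\phi(p)-\ip{P(p)}{u-p}$. Fix $R\geq1$. For $\|p\|\le R$ and $0<\tau\le1$, define the section, its support function about $p$, and its asymmetry by
\[
K_p:=\{u:\|u\|\le R+1,\ \Delta_p(u)\le\tau\},\quad
\chi(h):=\max_{u\in K_p}\ip{u-p}h,\quad
S_\tau(p):=\max_{h\ne0}\frac{\chi(-h)}{\chi(h)}.
\]
Since $K_p$ contains the ball of radius $\sqrt\tau$ about $p$, we have $1\le S_\tau(p)<\infty$.

\begin{lemma}\label{lem:sym}
The set $\{p:\|p\|\le R,\ S_\tau(p)>S\}$ has measure at most $C/S$, where $C$ depends only on $N$ and $R$.
\end{lemma}

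\begin{proof}
By John's theorem, $o_p+\mathcal E_p\subseteq K_p\subseteq o_p+N\mathcal E_p$ for a point $o_p$ and a centered ellipsoid $\mathcal E_p$. Call $o_p+\frac12\mathcal E_p$ the core of $p$. Suppose that the cores of $p$ and $p'$ share a point $u_0$. The affine function $a:=\tau+\Delta_{p'}-\Delta_p$ satisfies $a\ge\Delta_{p'}\ge0$ on $K_p$ and $a(u_0)\le2\tau$. Moreover,
\[
u_0+\tfrac12\mathcal E_p\subseteq K_p\subseteq u_0+(N+\tfrac12)\mathcal E_p.
\]
So the linear part of $a$ is bounded by $2\tau$ on $\frac12\mathcal E_p$, and $\Delta_{p'}\le L\tau$ on $K_p$, where $L:=4N+4$. By convexity and symmetry,
\begin{equation}\label{engulf}
K_p-p'\subseteq L(K_{p'}-p'),\qquad K_{p'}-p\subseteq L(K_p-p).
\end{equation}

Choose a maximal disjoint family of cores. It is finite, and its total volume is at most that of the ball of radius $R+1$. Fix one member, the core of $p'$, and use affine coordinates in which $o_{p'}+\mathcal E_{p'}$ is the unit ball. Since $S_\tau$ is affinely invariant, it suffices to prove the bound $C/S$, in these coordinates, for those $p$ whose core meets that of $p'$.

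By \eqref{engulf}, each such $K_p$ lies in the ball of radius $3NL$ about the origin and contains a ball of radius $1/L$. It therefore contains the ball of radius $1/(2L)$ about a point $z$ of a fixed finite net. Put $t:=24NL^2/S$. We may assume $t\le1$, since otherwise the bound is trivial. If $S_\tau(p)>S$, some unit vector $h$ has $\chi(h)<6NL/S=t/(4L)$. From $\ip{z-p}h+1/(2L)\le\chi(h)$ we get $\ip{p-z}h\ge1/(4L)$. Consequently,
\begin{equation}\label{shell}
z\in K_p,\qquad p+t(p-z)\notin K_p.
\end{equation}

Suppose that two points $p_i=z+\lambda_ie$ on one ray satisfy \eqref{shell}, with $\lambda_2\ge(1+t)\lambda_1>0$. Put $\varphi(\lambda):=\phi(z+\lambda e)$. The point $p_1+t(p_1-z)$ lies between $p_1$ and $p_2$, so it satisfies the ball constraint in the definition of $K_{p_1}$. By convexity of $\varphi$,
\[
\tau<\Delta_{p_1}\big(p_1+t(p_1-z)\big)\le t\lambda_1\big(\varphi'(\lambda_2)-\varphi'(\lambda_1)\big)
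\le t\big(\Delta_{p_2}(z)-\Delta_{p_1}(z)\big)\le\tau,
\]
a contradiction. Hence, on each ray from $z$, the points under consideration lie in an interval of length at most $6NLt$. Integrating in polar coordinates and summing over the net gives the bound.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $1\le l<n$, and let $|\cdot|$ be a norm on $\R^n$. There is a measurable function $Y(B)$ on $\R^{l\times n}$ such that, for a.e.\ $B$,
\[
\min\{|z|:Bz=Bh\}\le C\,Y(B)\,\frac{\|Bh\|}{\|h\|}\,|h|\qquad\text{for all }h\ne0,
\]
where $C$ depends only on $n$ and $\|B\|$. For standard Gaussian $B$ and $0<\vartheta<1$, the moment $\mathbb E\,Y^\vartheta$ is finite and independent of the norm.
\end{lemma}

\begin{proof}
By John's theorem we may assume that $|h|^2=\sum_i h_i^2/a_i^2$ in an orthonormal basis, with $a_1\ge\dots\ge a_n$. In this basis let $B_1$ consist of columns $1,\dots,l$ of $B$, and $B_2$ of columns $1,\dots,l-1,l+1$. Put $Y:=|\det B_1\det B_2|^{-1}$. Both $\|B_1^{-1}\|$ and $\|B_1^{-1}\|\|B_2^{-1}\|$ are at most $CY$.

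The last $n-l$ coordinates of $h$ have Euclidean norm at most $a_{l+1}|h|$. Solving for the first $l$ coordinates gives
\[
\|h\|\le\|B_1^{-1}\|\|Bh\|+2\|B\|\|B_1^{-1}\|a_{l+1}|h|.
\]
If the first term is at least $\|h\|/2$, take $z=h$. Otherwise the second is, which bounds $1/a_{l+1}$ by $4\|B\|\|B_1^{-1}\||h|/\|h\|$. In that case solve $Bz=Bh$ using the columns of $B_2$, so that $|z|\le\|B_2^{-1}\|\|Bh\|/a_{l+1}$.

For Gaussian $B$, Gram--Schmidt orthogonalization gives $|\det B_i|=W|\xi_i|$. Here $W,\xi_1,\xi_2$ are independent, the $\xi_i$ are standard normal, and $W$ is a product of independent chi variables with $2,\dots,l$ degrees of freedom. Both $\mathbb E\,W^{-2\vartheta}$ and $\mathbb E|\xi_i|^{-\vartheta}$ are finite.
\end{proof}

\subsection{Application to the Second Stage}

\begin{proposition}\label{prop:improve}
Let $\C$ be a cone and $\gamma>1$. The following holds for a.e.\ $(p,B)$ with $f(x_0)>0$. Suppose that $x_j=x_{\alpha_j}(c_j)\to x_0$, $x_j\ne x_0$, and $\omega_\gamma(\eps_j)=o(\|x_j-x_0\|)$, where $\eps_j:=\|c_j-\bar c\|$. Then for large $j$ there are $\beta_j>0$ and $h_j,z_j\in v_0^\perp$ with $\beta_j/\alpha_j\to1$, $\|h_j\|/\|x_j-x_0\|\to1$, and
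\[
x_0+h_j=x_{\beta_j}(\bar c+Ah_j),\qquad Az_j=Ah_j=O(\eps_j),\qquad D(z_j)=o(D(h_j)).
\]
\end{proposition}

\begin{proof}
Put $t_j:=\ip{v_0}{x_j}/f(x_0)=1+O(\eps_j)$, $h_j:=x_j/t_j-x_0$ and $\beta_j:=t_j\alpha_j$. Since $g_\alpha(tx)=tg_{t\alpha}(x)$, these have the stated properties. For large $j$ we have $\eps_j\le\omega_\gamma(\eps_j)\le\|h_j\|$, and so
\begin{equation}\label{ratio}
\|Bh_j\|/\|h_j\|=O\big(\log^{-\gamma}(1/\|h_j\|)\big).
\end{equation}
It remains to find $z_j$. If $m=1$, take $z_j=0$. If $m=N$, then a.e.\ $B$ is injective on $v_0^\perp$ and \eqref{ratio} cannot occur. Assume $1<m<N$.

Fix an integer $R$ and $\vartheta\in(1/\gamma,1)$. Let $S_i$ and $\chi_i$ correspond to $\tau=2^{-i}$. By Lemma~\ref{lem:sym}, $\int_{\|p\|\le R}S_i^\vartheta\,dp$ is bounded in $i$. Thus $\sum_i(i^{-\gamma}S_i)^\vartheta<\infty$ for a.e.\ $p$ in this ball. Fix such a $p$. Apply Lemma~\ref{lem:lin} on $v_0^\perp$ to the norms $|h|_i:=\chi_i(h)+\chi_i(-h)$, obtaining functions $Y_i$. The series $\sum_i(i^{-\gamma}S_iY_i)^\vartheta$ has finite Gaussian expectation. Hence, for a.e.\ $B$,
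\begin{equation}\label{SY}
S_iY_i=o(i^\gamma).
\end{equation}

Choose $i=i(j)$ so that $\tau/2<D(h_j)\le\tau=2^{-i}$. Then $i\to\infty$, and $i=O(\log(1/\|h_j\|))$ because $D(h_j)\ge\frac12\|h_j\|^2$. The function $D$ is the conjugate of $w\mapsto\Delta_p(p+w)$. Therefore $\chi_i(h_j)\le D(h_j)+\tau\le2\tau$ and $|h_j|_i\le4S_i\tau$. By Lemma~\ref{lem:lin}, \eqref{ratio} and \eqref{SY}, there is $z\in v_0^\perp$ with $Az=Ah_j$ and $\chi_i(z)=o(\tau)$.

Let $\|w\|\le1$ and $\delta:=\Delta_p(p+w)$. If $\delta\le\tau$, then $\ip wz\le\chi_i(z)$. If $\delta>\tau$, then $p+(\tau/\delta)w\in K_p$, so $\ip wz\le\chi_i(z)\delta/\tau\le\delta$ for large $j$. Fenchel duality now gives
\[
\min_{z'}\{D(z')+\|z-z'\|\}=\max_{\|w\|\le1}\{\ip wz-\Delta_p(p+w)\}\le\chi_i(z)=o(\tau).
\]
The minimizer satisfies $x_0+z'\in\C$ and $Az'-Ah_j=o(\tau)$. Hoffman's bound provides $z_j\in\C-x_0$ with $Az_j=Ah_j$ and $z_j-z'=o(\tau)$. As $D$ is Lipschitz on bounded subsets of $\C-x_0$, we obtain $D(z_j)=o(\tau)$.
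\end{proof}

\begin{proposition}\label{prop:exact}
For a.e.\ $(A,b,\alpha)$ with $y_*\ne0$ and $x_\alpha(\bar c)=x_0$, the following hold:
\begin{itemize}
\item[(i)] If the norm is tame, then $x_\alpha$ is calm at $\bar c$.
\item[(ii)] If $\C$ is a cone, then $x_\alpha$ is log-calm at $\bar c$.
\end{itemize}
\end{proposition}

\begin{proof}
Work with a regular pair $(p,B)$. Discarding at most one value of $\alpha$, we may assume that $x_{\alpha'}(\bar c)=x_0$ for some $\alpha'>\alpha$. Choose $v_1\in\partial f(x_0)$ with $v_1+\alpha'x_0\in R(A^T)$, and put
\[
\bar w:=(1-\alpha/\alpha')v_0+(\alpha/\alpha')v_1+\alpha x_0\in R(A^T)\cap\partial g_\alpha(x_0).
\]
For $h:=x_\alpha(c)-x_0$, Lemma~\ref{lem:basic}(i) gives
\[
(1-\alpha/\alpha')D_0(h)+\tfrac\alpha2\|h\|^2\le V_\alpha(c)-V_\alpha(\bar c)-\ip{\bar w}h=O(\eps).
\]
With \eqref{sharp}, this yields
\begin{equation}\label{near}
\dist(h,U)+\|h\|^2=O(\eps).
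\end{equation}

(i) Parametrize the manifold of Lemma~\ref{lem:verdier} by a $C^2$ map $\Phi(u)=x_0+u+O(\|u\|^2)$, $u\in U$. Put $\ell_w(u):=g_\alpha(\Phi(u))-\ip w{\Phi(u)}$. If $w\in\partial g_\alpha(x_0)$, strong convexity gives $\nabla^2\ell_w(0)\succeq\alpha I$.

Now take $u:=\Pi_Uh$ and $w:=A^Ty(c)$. As $c\to\bar c$, the vectors $w$ are bounded and their limit points lie in $\partial g_\alpha(x_0)$. So for small $\eps$ the Hessian of $\ell_w$ is bounded and at least $\frac\alpha2I$ on the segment $[0,u]$. By \eqref{near}, $x_\alpha(c)-\Phi(u)=O(\eps)$, and \eqref{verdier} gives $\nabla\ell_w(u)=O(\eps)$. Also $Au=O(\eps)$, so $u_0:=\Pi_{U\cap\ker A}u$ satisfies $u-u_0=O(\eps)$. Finally, $\nabla\ell_w(0)=\Pi_U(\bar w-w)$ is orthogonal to $u_0$. Hence
\[
\tfrac\alpha2\|u\|^2\le\ip{\nabla\ell_w(u)}{u_0}+\ip{\nabla\ell_w(u)-\nabla\ell_w(0)}{u-u_0}=O(\eps\|u\|).
\]
Together with \eqref{near}, this gives $h=O(\eps)$.

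(ii) If $\ker A\cap U=\{0\}$, then \eqref{near} and $\|Ah\|=\eps$ give calmness. Otherwise $f(x_0)>0$ by (R3), and $B$ is not injective on $U':=U\cap v_0^\perp$. For a.e.\ $B$ this forces $\dim U'\ge m$. For a.e.\ $B$, the projections of its $m-1$ rows onto $U'$ are then independent, and their span contains $\Pi_{U'}x_0$ only if that vector is zero.

Write $v_1+\alpha'x_0=\theta v_0+B^T\eta$. Projection onto $U'$ gives $\alpha'\Pi_{U'}x_0=\Pi_{U'}B^T\eta$, whence $\eta=0$. For $z\in v_0^\perp$ we therefore have $\alpha'\ip{x_0}z=-\ip{v_1-v_0}z$. By the subgradient inequality and \eqref{sharp},
\[
-D_0(z)\le\alpha'\ip{x_0}z\le\rho^{-1}\|v_1-v_0\|D_0(z).
\]
Consequently, on $v_0^\perp$ the function
\[
g_\beta(x_0+z)-g_\beta(x_0)=D_0(z)+\beta\ip{x_0}z+\tfrac\beta2\|z\|^2
\]
lies between two positive multiples of $D(z)$, uniformly for $\beta$ near $\alpha$. If the bound $O(\omega_\gamma(\eps))$ failed, Proposition~\ref{prop:improve} would give $g_{\beta_j}(x_0+z_j)<g_{\beta_j}(x_0+h_j)$ with $Az_j=Ah_j$. This contradicts the optimality of $x_0+h_j$. Taking $\gamma=1+1/n$, $n\in\mathbb N$, gives one null set for all $\gamma>1$.
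\end{proof}

\section{Overall Convergence Rates of the Two-stage Algorithms}\label{s:overall}

Let $(y^k)$ be the first-stage sequence and $c^k:=b+\kappa(y^k)$. Let $x^{k,s}$ be the $s$th second-stage iterate computed with right-hand side $c^k$. As in \cite{SHK}, the target is $x_*:=x_\alpha(\bar c)$.

\begin{theorem}\label{thm:main}
Consider the LASSO-like or the BPDN-like problem. Suppose that $c^k\in A\C$ for large $k$, that $\|y^k-y_*\|=O(k^{-q})$, and that $\|x^{k,s}-x_\alpha(c^k)\|=O(s^{-r})$ uniformly in $k$. The following hold, with exceptional sets that do not depend on the sequences:
\begin{itemize}
\item[(i)] Let the norm be tame and $\C$ be any polyhedron. For a.e.\ $(A,b)$ and all but finitely many $\alpha>0$, in particular for all small $\alpha$, $x_\alpha$ is calm at $\bar c$ and
\[
\|x^{k,s}-x_*\|=O(k^{-q})+O(s^{-r}).
\]
\item[(ii)] Let the norm be arbitrary and $\C$ be a polyhedral cone. For every $\alpha>0$ and a.e.\ $(A,b)$, $x_\alpha$ is log-calm at $\bar c$ and
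\[
\|x^{k,s}-x_*\|=O(k^{-q}\log^\gamma k)+O(s^{-r})\quad\text{for every }\gamma>1.
\]
\item[(iii)] For all norms, polyhedra, data and $\alpha>0$, $\|x^{k,s}-x_*\|=O(k^{-q/2})+O(s^{-r})$.
\end{itemize}
\end{theorem}

\begin{proof}
If $y_*=0$, then $\bar c=b$. For fixed $(A,\alpha)$, Alexandrov's theorem \cite{EG} gives a second-order expansion of $V_\alpha$ at a.e.\ point of $A\C$, and Lemma~\ref{lem:basic}(iii) gives calmness there. With Propositions~\ref{prop:inexact} and~\ref{prop:exact}, this proves the sensitivity claims in (i) and (ii) for a.e.\ $(A,b,\alpha)$.

In (i), for a.e.\ $(A,b)$ the set of $\alpha$ at which calmness fails is null and definable, hence finite. In (ii), Fubini's theorem gives the claim for some $\alpha$. For $t>0$, replace $(A,b,\alpha)$ by $(A/\sqrt t,\sqrt t\,b,\alpha/t)$ for LASSO, or by $(A/t,b,\alpha/t)$ for BPDN. This multiplies the primal solutions and second-stage minimizers by $t$ and preserves log-calmness. So the claim holds for every $\alpha$.

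Since $\kappa$ is Lipschitz near $y_*$, we have $\|c^k-\bar c\|=O(k^{-q})$. The rates follow from the triangle inequality, the monotonicity of $\omega_\gamma$ near zero, and, for (iii), Lemma~\ref{lem:basic}(ii).
\end{proof}

\begin{remark}
The uniformity in $k$ is implicit in \cite{SHK}. Without it, the term $O(s^{-r})$ is replaced by the actual second-stage error. The hypothesis $c^k\in A\C$ can be removed by a standard exact penalty. Minimize $g_\alpha(x)+\Lambda\|Ax-c^k\|$ with $\Lambda>\|y(\bar c)\|$, which confines the second-stage dual variable to a ball. The minimizer is $x_\alpha(c')$ for some $c'\in A\C$. Comparison with $x_*$ gives $(\Lambda-\|y(\bar c)\|)\|c'-\bar c\|\le2\Lambda\|c^k-\bar c\|$, so the rates are unchanged.
\end{remark}

Exact regularization can fail for the group norm \cite[Example 3.3]{SHK}, and then $x_*$ does not solve the original problem. The next theorem bounds the distance to the true solution, uniformly for small $\alpha$.

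\begin{theorem}\label{thm:true}
Let $\C$ be a polyhedral cone. For a.e.\ $(A,b)$ with $y_*\neq0$, the primal solution $x_0$ is unique, and for every $\gamma>1$,
\[
\|x_\alpha(c)-x_0\|=O\big(\alpha+\omega_\gamma(\eps)\big)\qquad\text{as }\alpha\downarrow0\text{ and }c\to\bar c\text{ in }A\C.
\]
For a tame norm the bound is $O(\alpha+\eps)$.
\end{theorem}

\begin{proof}
Work with a regular pair. Put $x':=P(p+h)$ and $v':=p+h-x'$. The subgradient inequalities at $x'$ and $x_0$ give
\[
D_0(h)\ge\ip{v'-v_0}{x_0+h-x'}=\|v'-v_0\|^2=\|(I-Q)h\|^2+o(\|h\|^2).
\]
By (R2) and convexity, there is $\mu>0$ with
\begin{equation}\label{growth}
D_0(h)+\|Ah\|^2\ge\mu\min(\|h\|^2,\|h\|)\quad\text{for all }h.
\end{equation}
This proves uniqueness. Now let $h:=x_\alpha(c)-x_0$. For every $z$ with $Az=Ah$, optimality gives
\begin{equation}\label{compare}
D_0(h)\le D_0(z)+\alpha\|x_0+z\|\,\|h-z\|.
\end{equation}
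Hoffman's bound supplies $z=O(\eps)$ in $\C-x_0$, so $D_0(h)=O(\eps+\alpha\|h\|)$. Thus $h\to0$ by \eqref{growth}. If $\ker A\cap U=\{0\}$, then \eqref{sharp} gives $h=O(\eps)$ and we are done.

Otherwise $f(x_0)>0$. Suppose that $\|h\|/(\alpha+\omega_\gamma(\eps))\to\infty$ along a sequence, and apply Proposition~\ref{prop:improve}. Since $Ah_j=o(\|h_j\|)$, \eqref{growth} gives $D(h_j)=O(D_0(h_j))$. Then \eqref{compare}, with $\beta_j$ in place of $\alpha$, yields
$D(h_j)\le o(D(h_j))+O(\alpha_j\sqrt{D(h_j)})$.
Hence $h_j=O(\alpha_j)$, a contradiction.

Finally, let the norm be tame and $\ker A\cap U\ne\{0\}$. As in Proposition~\ref{prop:exact}(ii), a.e.\ such $B$ maps $U'$ onto $\R^{m-1}$. Since $x_0\in U\setminus v_0^\perp$, we get $AU=\R^m$. By the inverse function theorem on $M$, there is $z=O(\eps)$ with $x_0+z\in M$ and $Az=Ah$. On $M-x_0$ the function $D_0$ is $C^2$ and minimal at zero, so $D_0(z)=O(\eps^2)$. Now \eqref{growth} and \eqref{compare} give $\|h\|^2=O(\eps^2+\alpha\eps+\alpha\|h\|)$, as required.
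\end{proof}

\section{Optimality of the Rates}\label{s:examples}

The examples concern the LASSO-like problem with any fixed $\alpha>0$. Theorem~\ref{thm:main} allows any first-stage sequence with the given rate. Each lower bound in $\eps$ below therefore gives a lower bound for some such sequence, along indices $k$ with $k^{-q}\asymp\eps$. The first example shows that (ii) fails for every $\gamma<1$.

\begin{example}\label{ex:log}
Let $N=4$, $m=2$, $E=I$ and $\C=\R^4$. We construct a norm such that, on a set of data of positive measure,
\begin{equation}\label{lower}
\limsup_{c\to\bar c}\frac{\|x_\alpha(c)-x_\alpha(\bar c)\|}{\eps\log(1/\eps)/\log\log(1/\eps)}>0.
\end{equation}

\emph{A function of two variables.} For $j\geq1$, put $\delta_j:=(j!)^{-4}$ and $u_j:=(\cos\log j,\sin\log j)$. Let $\psi_j$ be the piecewise linear interpolant of $t^2/2$ with nodes $\delta_j\mathbb Z$, and let $\psi(n):=\sum_j\delta_j\psi_j(\ip{u_j}n)$ for $n\in\R^2$.

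For a.e.\ $n\in(0,1)^2$, no $\ip{u_j}n$ is a node, and for all large $j$ the first $j-1$ summands are affine on the disc of radius $j^2\delta_j$ about $n$. Indeed, the latter property fails on a set of measure $O(\sum_{i<j}j^2\delta_j/\delta_i)=O(j^{-2})$, and the Borel--Cantelli lemma applies. For such $n$ put $\Delta(w):=\psi(n+w)-\psi(n)-\ip{\nabla\psi(n)}w$. Since $|\psi_j'(t)-t|\le\delta_j/2$,
\begin{align}
\Delta(w)&\ge\delta_j\big(\tfrac12\ip{u_j}w^2-\delta_j|\ip{u_j}w|\big)&&\text{for all }w,\label{along}\\
\Delta(w)&=O(\delta_{j+1}\|w\|^2)=O(\delta_j^3)&&\text{for }w\perp u_j,\ \|w\|=j^2\delta_j.\label{across}
\end{align}

\emph{The norm.} Define the sublinear functions
\[
\theta(x):=\max_{n'\in[0,1]^2}\{\ip{n'}{(x_1,x_2)}-\psi(n')x_4\}-x_3,\qquad F(x):=\|x\|+\max(\theta(x),0).
\]
For $1<t<2$, put $x_0:=t\,(\nabla\psi(n),\ip n{\nabla\psi(n)}-\psi(n),1)$ and $\nu:=(n,-1,-\psi(n))$. Then $\theta(x_0)=0$ and $\nu\in\partial\theta(x_0)$.

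Subgradients $v\in\partial F(z)$ are bounded and satisfy $\ip vz\ge\|z\|$. So $\R^4\setminus\{0\}$ is covered by finitely many open cones $\Gamma$ such that $\ip vx\ge0$ whenever $x\in\Gamma$ and $v\in\partial F(\Gamma)$. One of them contains $x_0$ for a set of $n$ of positive measure. Fix it, restrict to those $n$, and set
\[
\|x\|_\star:=\max\Big\{\|x\|,\ \sup_{v\in\partial F(\Gamma)}|\ip vx|\Big\}.
\]
This is a norm, and it equals $F$ on $\Gamma$.

\emph{The data.} Let $v_0:=x_0/\|x_0\|+\lambda\nu$, where $\mu:=\lambda(1+\alpha\|x_0\|)\in(0,1)$. Let $(A,b):=\Psi(x_0+v_0,B,y)$, as in Lemma~\ref{lem:param}. Then $x_0$ solves the LASSO-like problem. Also $x_\alpha(\bar c)=x_0$, because $(1+\alpha\|x_0\|)v_0\in\partial g_\alpha(x_0)$.

The parameters $(n,t,\lambda,B,y)$ fill a set of positive measure in $\R^{10}$. Since $Ax_0\ne0$, the smooth part $\frac12\|Ax-b\|^2+\|x\|$ of the objective has a positive definite Hessian at $x_0$. The solution is therefore locally Lipschitz in $(A,b)$. So are all the parameters, which are recovered from $x_0$, $A$, $y=Ax_0-b$ and $\lambda\nu=-A^Ty-x_0/\|x_0\|$. Hence these data do not form a null subset of $\R^{10}$.

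\emph{The perturbation.} Put $Jh:=(h_1,h_2)-h_4\nabla\psi(n)$. Then $\theta(x_0+h)=\ip\nu h+\Theta(h)$, where
\[
\Theta(h):=\max_{n+w\in[0,1]^2}\{\ip w{Jh}-(t+h_4)\Delta(w)\}\ge0.
\]
For small $h\perp v_0$, the difference $g_\alpha(x_0+h)-g_\alpha(x_0)$ is the sum of a nonnegative $O(\|h\|^2)$ term and $\max(\ip\nu h+\Theta(h),0)-\mu\ip\nu h$. The latter is comparable to $|\ip\nu h|+\Theta(h)$.

The map $h\mapsto(Jh,\ip\nu h)$ has kernel $\R x_0$, so it gives coordinates on $v_0^\perp$. In these coordinates write $Bh=\ip a{Jh}+a'\ip\nu h$. For a.e.\ $B$ we have $a\ne0$. As $\log j\to\infty$ in steps asymptotic to $1/j$, there are infinitely many $j$ with $|\ip a{u_j}|\asymp1/j$. For these $j$, let $z\in v_0^\perp$ have coordinates $(\delta_j^2u_j,0)$, and put $c:=\bar c+Az$ and $h:=x_\alpha(c)-x_0$.

By \eqref{along}, $\Theta(z)=O(\delta_j^3)$. Optimality of $h$ then gives $|\ip\nu h|+\Theta(h)=O(\delta_j^3)$. By \eqref{across}, the component of $Jh$ orthogonal to $u_j$ is $O(\delta_j^2/j^2)$. Thus $Bh=Bz$ implies
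\[
\ip a{u_j}\big(\ip{u_j}{Jh}-\delta_j^2\big)=O(\delta_j^2/j^2).
\]
It follows that $\|h\|\asymp\delta_j^2$, whereas $\eps\asymp\delta_j^2/j$ and $\log(1/\eps)\asymp j\log j$. This proves \eqref{lower}.\hfill$\square$
\end{example}

The second example shows that the exponent in (iii) cannot be improved by discarding a null set. In particular, (ii) does not extend to all polyhedra.

\begin{example}\label{ex:sqrt}
Let $m=1$, $E=I$, $x=(\xi,x_3)\in\R^2\times\R$ and $\C=\{x_3=1\}$. For $j\ge2$, put $n_j:=2^{j^2}$, and let $\pi_j(\xi)$ be the maximum of $\ip u\xi$ over the $n_j$th roots of unity $u\in\R^2$. Define
\[
\|x\|_\star:=3|x_3|+\sup_{j\ge2}(1+2^{-j})\max\big\{\pi_j(\xi)-(1+n_j^{-2})|x_3|,\,0\big\}.
\]
This is a finite, positive definite supremum of seminorms, hence a norm. On $\C$ it is at least $3+\max(\|\xi\|-1,0)$, with equality for $\|\xi\|\le1$. Let $A=(a^T,a_3)$ with $a\ne0$, and $x_0:=(a/\|a\|,1)$. On the open set of data with $0<\|a\|(b-Ax_0)<1$, the point $x_0$ solves the LASSO-like problem and equals $x_\alpha(\bar c)$.

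Put $t_j:=4^j/n_j^2$ and $c:=\bar c+\|a\|t_j$. The feasible $\xi$ form a line at distance $1+t_j$ from the origin. Let $\lambda$ be the signed arc length from its nearest point. For $|\lambda|\le1/n_j$ and large $j$, the $j$th term of the supremum is $(1+2^{-j})t_j+O(n_j^{-2})$. Later terms are at most $(1+2^{-j-1})t_j+O(n_j^{-2})$, and earlier ones vanish because $t_j=o(n_{j-1}^{-2})$. So the $j$th term is the largest.

By Weyl's metric equidistribution theorem, for a.e.\ $a$ the angle from $a$ to the nearest $n_j$th root of unity lies in $[\pi/(4n_j),\pi/(2n_j)]$ for infinitely many $j$. For these $j$, $f$ is affine on $|\lambda|\le1/n_j$, with slope at least $1/(2n_j)$ in absolute value. The minimizer of $f+\frac\alpha2\lambda^2$ therefore satisfies
\[
\|x_\alpha(c)-x_0\|\ge|\lambda|\ge\min\{1,1/(2\alpha)\}/n_j=\eps^{1/2+o(1)}.\qquad\square
\]
\end{example}

Finally, some matrices must be excluded in (i) and (ii), even for a group norm. The degeneracy used here is of the kind found in \cite[Example 3.4]{NPV} and \cite[Example 3.15]{NPVV}.

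\begin{example}
Let $\C=\R^3$, $Ax=(x_2,x_3)$ and $f(x)=\sqrt{x_1^2+x_2^2}+|x_2|+|x_3-x_1|$. For $|b_1|<1<b_2$, the point $x_0=(0,0,b_2-1)$ solves the LASSO-like problem and equals $x_\alpha(\bar c)$. For $c=\bar c+(\eps,0)$ with small $\eps$, the first coordinate of $x_\alpha(c)$ solves $\alpha x_1=1-x_1/\sqrt{x_1^2+\eps^2}$. Hence $x_1\sim(2\alpha)^{-1/3}\eps^{2/3}$.\hfill$\square$
\end{example}

\section{Conclusions}\label{s:concl}

For almost all data, the overall rate proved in \cite{SHK} for the $\ell_1$-norm holds for every tame norm. For arbitrary norms, the worst-case loss is a factor $\log^{1+o(1)}k$ under cone constraints and a halving of the exponent under general polyhedral constraints. The constants depend on the data and are not estimated here. Their size for random matrices, and the endpoint $\gamma=1$, are left open.

\end{document}
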